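# Differential Q-learning with Linear Features and Arbitrary Behavior in Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the convergence theorem for Differential Q-learning (Wan, Naik & Sutton 2021) from tables to linear features on arbitrary state spaces. We prove 1) almost-sure convergence to optimality in communicating MDPs when the features are Bellman complete, with the tabular theorem as a special case, 2) stability and a loss of order $\sqrt\varepsilon$ when the inherent Bellman error $\varepsilon$ is small, with an example showing that the exponent is sharp, and 3) that a new step-size rule removes every condition on visit frequencies. With this rule and complete features, the estimates converge to a single solution of the Bellman equation even when there are many, and an agent whose exploration fades earns the optimal reward rate. The results hold for every value of the reward-rate step-size parameter. They use no ergodicity assumption, projection, regularization, or target network.

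## 1 Average-Reward Control Beyond Tables

In off-policy average-reward control, an agent looks for a policy with the highest long-run reward per step while its data come from some other policy. Differential Q-learning (Wan, Naik & Sutton 2021), a descendant of RVI Q-learning (Abounadi, Bertsekas & Borkar 2001), does this with one temporal-difference (TD) error that drives both its action values and its estimate of the reward rate. Theorem 1 of Wan et al. states that the tabular algorithm converges under five conditions: 1) a communicating MDP, 2) a Bellman equation whose solutions differ only by constants, 3) suitable step sizes indexed by visit counts, 4) infinitely many updates of each state–action pair, and 5) comparable update frequencies. Its authors identify the restriction to tables as their main limitation.

The *tabular* theory has since advanced. Yu, Wan, and Sutton (2024) repaired a gap in the stability argument. Wan, Yu, and Sutton (2024) dropped condition 2 and proved convergence to the solution set in weakly communicating MDPs. Yu, Wan, and Sutton (2025) obtained convergence to a single solution under further conditions on step sizes and frequencies, and Yu and Heidt (2026) treated multichain MDPs by decomposition. These analyses of the RVI update retain condition 5. Rates for related tabular methods are given by Chen et al. (2026) and Kar et al. (2026). Some balancing of the updates is needed in general: without count-based step sizes, the prediction version of the algorithm converges if the reward rate is learned slowly enough (Blaser, Wang & Zhang 2026), but can otherwise be unstable (Antrobius & Zhang 2026).

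Less is known with *function approximation*. The closest result that we know of is by Zhang, Yao, and Whiteson (2021). They add a target network, projections, and ridge regularization to linear Differential Q-learning, and prove convergence to a regularized fixed point under ergodic behavior. Kara and Yüksel (2023) analyze Q-learning on quantized continuous spaces under ergodicity conditions. Regret-minimizing methods (e.g., Wei et al. 2021, He, Zhong & Yang 2024) choose their own actions and refit on stored data.

Our first contribution is a convergence theorem for incremental, off-policy Differential Q-learning with linear features. We replace the step size by a vector *gain* and isolate one property of the gains, which we call *balance*. Count-based step sizes are balanced, and so is the recursive least-squares gain. Such gains have been used before in discounted and episodic problems (Choi & Van Roy 2006, Zanette & Wainwright 2022). Here there is neither a contraction nor a finite horizon to stop errors from accumulating.

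Our second contribution is the *catch-up gain*, which is balanced however unevenly the agent explores. Even for tables it strengthens the results above: conditions 1 and 4 alone then give every conclusion of the original theorem.

Our final contribution is to determine the cost of imperfect features. The worst-case loss in reward rate is of order $\sqrt\varepsilon$, not $\varepsilon$, even for state–action aggregation in a deterministic MDP.

## 2 Learning and Planning with Balanced Gains

The state space $\mathcal S$ is any measurable space, and the action set $\mathcal A$ is finite. A kernel $p(\cdot\mid s,a)$ generates the next state and the reward. Rewards have uniformly bounded variance and means $\mu(s,a)\in[0,1]$; any bounded means can be rescaled to this range. The reward rate of a policy $\pi$ and the optimal reward rate are
$$r(\pi,s)\doteq\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E_\pi[R_t\mid S_0=s],\qquad r^*(s)\doteq\sup_\pi r(\pi,s).$$
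For a bounded measurable $q$ on $\mathcal S\times\mathcal A$, let $\|q\|\doteq\sup|q|$ and $\mathrm{sp}(q)\doteq\sup q-\inf q$, and define
$$(T_0q)(s,a)\doteq\mathbb E\big[\max_{a'}q(S',a')\mid s,a\big],\qquad Tq\doteq\mu+T_0q .$$
The Bellman equation, in $q$ and a scalar $\bar r$, is
$$q=Tq-\bar r. \tag{1}$$

Each pair has a feature vector $x(s,a)\in\mathbb R^d$ of Euclidean length $|x(s,a)|\le1$. The $d$ features are measurable and linearly independent. Write $q_w\doteq w^\top x$ and $\mathcal L\doteq\{q_w:w\in\mathbb R^d\}$. We assume that $q_u\equiv1$ for a known $u$, which a bias feature ensures. In the tabular case the features are one-hot and $u$ is the all-ones vector.

**Communicating Assumption**: Every $q\in\mathcal L$ with $T_0q=q$ is constant.

This holds for all features in a finite weakly communicating MDP. It also holds for continuous features on a compact metric state space in which every nonempty open set can be reached from every state with positive probability. It implies that, for some finite $D\ge1$,
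$$\mathrm{sp}(q)\le D\,\mathrm{sp}(T_0q-q)\quad\text{for all }q\in\mathcal L. \tag{2}$$
In a finite communicating MDP, one can take $D$ to be one plus the diameter. Appendix B.1 proves these facts.

We measure the quality of the features by a scaled version of the *inherent Bellman error* (Munos & Szepesvári 2008):
$$\varepsilon\doteq\sup_{q\in\mathcal L}\ \min_{q'\in\mathcal L}\ \frac{\|Tq-q'\|}{1+\mathrm{sp}(q)} .$$
The features are *complete* if $\varepsilon=0$. Tables are complete, as are the features of a linear MDP (Jin et al. 2020).

At step $t$, a pair $(S_t,A_t)$ and a gain $g_t\in\mathbb R^d$ are chosen in any way that depends on the past. Then $(S'_t,R_{t+1})$ is drawn from $p(\cdot\mid S_t,A_t)$. In learning, $S_{t+1}=S'_t$. In planning, $p$ is a model and $S_{t+1}$ is unrestricted. With $x_t\doteq x(S_t,A_t)$ and $Q_t\doteq q_{w_t}$, the algorithm is
$$\begin{aligned}\delta_t&\doteq R_{t+1}-\bar R_t+\max_aQ_t(S'_t,a)-Q_t(S_t,A_t),\\ w_{t+1}&\doteq w_t+g_t\delta_t,\qquad \bar R_{t+1}\doteq\bar R_t+\eta\,(u^\top g_t)\,\delta_t,\end{aligned}\tag{3}$$
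where $\eta>0$, $w_0$, and $\bar R_0$ are arbitrary constants. One-hot features and $g_t=\alpha_tx_t$ give exactly Differential Q-learning.

We call the gains **balanced with constant $K$** if, almost surely, $\sum_t|g_t|^2<\infty$ and there is a nondecreasing *clock* $\tau_t\to\infty$ with the following property. For every $\beta>0$, the windows $W\doteq\{t:\tau\le\tau_t<\tau+\beta\}$ satisfy
$$\lim_{\tau\to\infty}\sum_{t\in W}g_tx_t^\top=\beta I,\qquad \limsup_{\tau\to\infty}\ \sup_{s,a}\sum_{t\in W}|x(s,a)^\top g_t|\le K\beta. \tag{4}$$
The clock and $K$ may depend on the sample path. In words, all directions of weight space are learned at the same speed.

Finally, let $\ell(q_w)\doteq u^\top w/|u|^2$, and let $\Lambda$ be the norm of this linear functional on $(\mathcal L,\|\cdot\|)$. For one-hot features, $\ell$ is the average weight and $\Lambda=1$.

**Theorem 1.** *If 1) the Communicating Assumption holds, with $D$ as in (2), 2) the gains are balanced with constant $K$, and 3) $\bar\varepsilon\doteq(K+1)\varepsilon\le1/(100D^2)$, then, almost surely, the iterates of (3) are bounded and*
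$$\limsup_{t\to\infty}\sup_s\big(r^*(s)-r(\pi_t,s)\big)\le\limsup_{t\to\infty}\mathrm{sp}(TQ_t-Q_t)\le20D\sqrt{\bar\varepsilon},$$
$$\limsup_{t\to\infty}\sup_s|\bar R_t-r^*(s)|\le21\Lambda D\sqrt{\bar\varepsilon},$$
*where $\pi_t$ is any policy greedy for $Q_t$.*

*In particular, if the features are complete, then $r^*$ is constant, $\bar R_t$ and $r(\pi_t,s)$ converge to it, and the distance from $Q_t$ to the solution set of (1) tends to zero. If also the solutions differ only by constants, then $Q_t$ converges to one of them.*

*Proof.* (Sketch; complete proof in Appendix B.2) We cut time into short windows of the clock. Up to an additive constant, each window performs one damped step of value iteration with an error. A bound of Bravo, Cominetti, and Pavez-Signé (2019) shows that after clock time $L$ the Bellman residual is of order $1/\sqrt L+\bar\varepsilon\sqrt L$, relative to the size of the iterates. Optimizing over $L$ gives $\sqrt{\bar\varepsilon}$. Inequality (2) in turn bounds the size of the iterates by the residual, which yields both stability and accuracy. ∎

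Two familiar gains are balanced (Appendix B.3).

**Proposition 1.** *(a) For tables, let $g_t=\alpha_{\nu(t,S_t,A_t)}x_t$, where $\nu$ counts visits and $\alpha_n$ is eventually nonincreasing. Under Assumptions B.3–B.5 of Wan et al. (2021), these gains are balanced with $K=1$.*

*(b) If $\frac1t\sum_{j\le t}x_jx_j^\top$ converges almost surely to a positive definite matrix $M$, then the gains $g_t=(I+\sum_{j\le t}x_jx_j^\top)^{-1}x_t$ are balanced with $K=\sup_{s,a}\big(x(s,a)^\top M^{-1}x(s,a)\big)^{1/2}$.*

**Remark**: By part (a), Theorem 1 contains the original theorem and its extension to weakly communicating MDPs. Wan et al. (2021) do not list monotonicity of $\alpha_n$, but all their examples have it, and the corrected analysis of Yu et al. (2024) assumes it.

## 3 Learning and Planning under Arbitrary Behavior

Both parts of Proposition 1 assume regular visit frequencies. This is hard to verify when behavior depends on $Q_t$, and it fails for tables when exploration fades. We now ask only that no direction be abandoned.

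**Coverage Assumption** (at level $\theta\in(0,1]$): Almost surely, for every unit vector $v$, we have $|v^\top x_t|\ge\theta$ for infinitely many $t$.

The waits between such times may grow arbitrarily fast. For tables, coverage at level $1/\sqrt d$ says exactly that every pair is visited infinitely often. For any features on a finite MDP, visiting every pair infinitely often gives coverage at level $\min_{|v|=1}\max_{s,a}|v^\top x(s,a)|>0$, which depends only on the features.

The *catch-up gain* keeps a matrix $B_n$ that records how much step size each direction is owed. Fix $\gamma\in(2/3,1]$, let $\alpha_n\doteq n^{-\gamma}$, and start with $n=1$ and $B_1=I$. Step $t$ is *accepted* if $|B_nx_t|\ge\theta\|B_n\|_F/\sqrt d$, where $\|\cdot\|_F$ is the Frobenius norm. At an accepted step,
$$g_t\doteq B_nx_t,\qquad B_{n+1}\doteq B_n-g_tx_t^\top+\alpha_{n+1}I, \tag{5}$$
and $n$ increases by one. At other steps $g_t\doteq0$.

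For tables, $B_n$ is diagonal, and a pair's step size is the sum of the $\alpha_n$ accumulated since its last update. Recursion (5) is of Kaczmarz type. Deshpande et al. (2018) used a related recursion, without the replenishing term or the acceptance test, to debias adaptive linear regression.

**Theorem 2.** *If the Coverage Assumption holds at level $\theta$, then the catch-up gains are balanced with $K=2d/\theta$. If in addition 1) the Communicating Assumption holds and 2) the features are complete, then, almost surely, $\bar R_t\to r^*$, $r(\pi_t,s)\to r^*$ uniformly in $s$, and $Q_t$ converges uniformly to a solution of (1), which may depend on the sample path.*

*If also 3) the data form a single trajectory in which the fraction of non-greedy actions tends to zero, then $\frac1n\sum_{t=1}^nR_t\to r^*$ almost surely.*

*Proof.* (Sketch; complete proof in Appendix B.4) Each accepted step pays off a fixed fraction of $B_n$, so $B_n=O(\alpha_n)$. Summing (5) then gives (4). After a vanishing correction, the weights follow damped value iteration with summable errors, and this forces their limit points to coincide. ∎

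For example, in a finite communicating MDP the agent may act uniformly at random with probability $(t+1)^{-1/|\mathcal S|}$ and greedily otherwise. Each pair is then tried within the next $|\mathcal S|$ steps with conditional probability at least of order $1/t$, so coverage follows from the conditional Borel–Cantelli lemma. The agent therefore *earns* the optimal reward rate while it learns. Condition 5 of the original theorem rules this out whenever some action is strictly non-greedy for a solution of (1).

## 4 The Cost of Incomplete Features

One might expect an error $\varepsilon$ in each backup to cost only order $\varepsilon$ in reward rate. That is false, because small errors can sustain a slowly damped oscillation of large amplitude.

**Theorem 3.** *For arbitrarily small $\varepsilon>0$ there are a finite deterministic MDP, one-hot features with inherent Bellman error $\varepsilon$, and a history-dependent behavior policy such that, along a single trajectory with step sizes equal to the reciprocal of each feature's visit count, 1) the hypotheses of Theorem 1 hold with $D=2$ and $K=\Lambda=1$, and 2) at some state $s$, for every choice of greedy policies,*
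$$r^*(s)-r(\pi_t,s)\ge\sqrt\varepsilon/6\quad\text{infinitely often.}$$

*Proof.* (Sketch; complete proof in Appendix B.5) The states form a ring of length about $1/\sqrt\varepsilon$. Errors of size $\varepsilon$ keep a wave of constant height travelling around it. Where the wave is falling, a self-loop that loses order $\sqrt\varepsilon$ per step appears best. ∎

**Remark**: Under our assumptions, completeness cannot be weakened to the existence of a solution of (1) in $\mathcal L$, for any algorithm. The following example parallels a discounted one by Amortila, Jiang, and Xie (2020). States $0$ and $1$ alternate under both actions $a$ and $b$. The only nonzero reward is $c\in[0,1]$, for $b$ in state $1$, so $r^*=c/2$. Let $f(0,\cdot)=0$, $f(1,a)=-1$, $f(1,b)=1$, and $x=(1,f)/\sqrt2$. Then $r^*f\in\mathcal L$ solves (1). Always choosing $a$ gives coverage, yet the data do not depend on $c$.

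## 5 Discussion and Future Work

The tabular theorem relies on two properties of tables: they are closed under the Bellman operator, and their entries can be made to learn at equal speeds. The first can be relaxed to approximate closure of a linear space. The second can be enforced by the algorithm, with no assumption on visit frequencies.

Several limitations remain. Our results are asymptotic, and we report no experiments. The matrix gains cost $O(d^2)$ per step. The catch-up gain needs a lower bound on the coverage level and skips samples from directions that are ahead. We make no claim about count-based step sizes without a frequency condition. Theorem 3 settles the exponent of $\varepsilon$ in the policy bound, but not the dependence on $D$ and $K$, nor the best bound for $\bar R_t$.

## Appendix A: Algorithm Pseudocode

```
Differential Q-learning with the catch-up gain
Parameters: η > 0, θ in (0,1], γ in (2/3,1]
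Initialize w and R̄ arbitrarily; B = I; n = 1
For each transition (S, A, R, S'):
    x = x(S,A);  g = Bx
    If |g| ≥ θ ‖B‖_F / √d:
        δ = R − R̄ + max_a wᵀx(S',a) − wᵀx
        w = w + gδ;  R̄ = R̄ + η(uᵀg)δ
        n = n + 1;   B = B − gxᵀ + n^(−γ) I
```

## Appendix B: Proofs

### B.1 Preliminaries

The operators $T$ and $T_0$ are monotone and commute with adding constants. Hence they are nonexpansive in both $\|\cdot\|$ and $\mathrm{sp}$. Both $\mathrm{sp}(Tq)$ and $\|Tq-q\|$ are at most $1+\mathrm{sp}(q)$. For any $s$ and any $\pi$ greedy for $q$, we have the classical bounds
$$\inf(Tq-q)\le r(\pi,s)\le r^*(s)\le\sup(Tq-q). \tag{6}$$
To see this, write $\mu=(Tq-q)+q-T_0q$. Along any policy, $\mathbb E[T_0q(S_t,A_t)]\ge\mathbb E[q(S_{t+1},A_{t+1})]$, with equality for a greedy policy. Summing over $t$ and dividing by the number of steps gives (6).

*Existence of $D$.* Because $\inf q\le T_0q\le\sup q$, we have
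$$\inf(T_0q-q)\le0\le\sup(T_0q-q). \tag{7}$$
So $\mathrm{sp}(T_0q-q)=0$ implies $T_0q=q$. Under the Communicating Assumption, the continuous function $\mathrm{sp}(T_0q-q)$ is therefore positive on the compact set $\{\mathrm{sp}(q)=1\}$ in $\mathcal L$ modulo constants. Positive homogeneity gives (2).

*Sufficient conditions.* Let $v(s)\doteq\max_aq(s,a)$ and $\zeta\doteq\mathrm{sp}(T_0q-q)$. By (7), $v(s)\ge\mathbb E[v(S')\mid s,a]-\zeta$ for all $s,a$. Also, $\mathrm{sp}(q)\le\mathrm{sp}(T_0q)+\zeta\le\mathrm{sp}(v)+\zeta$.

- In a finite communicating MDP, follow a policy that reaches $s'$ from $s$ in least expected time. Optional stopping gives $v(s)\ge v(s')-\zeta\cdot\text{diameter}$. This proves (2) with $D=1+\text{diameter}$.
- In a finite weakly communicating MDP with $\zeta=0$, the same argument makes $v$ constant on the closed communicating class. Under a greedy policy, $v(S_t)$ is a bounded martingale and $S_t$ enters that class almost surely. So $v$ is constant everywhere.
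- In the compact case with $\zeta=0$, the minimizers of $v$ form a nonempty closed set that no policy can leave. Its complement is open and unreachable from it, and hence empty.

### B.2 Proof of Theorem 1

We use the following published bound. It is Theorem 1.1 of Bravo et al. (2019), applied with step size $\beta$ for $m$ steps and step size zero afterward.

**Lemma B.1.** *Let $T$ be a nonexpansive map of a Banach space into itself, and let $\beta\in(0,1)$. Suppose that $y_{i+1}=(1-\beta)y_i+\beta(Ty_i+e_i)$ with $\|e_i\|\le E$ for $0\le i<m$, and that $\|Ty_i-y_0\|\le\kappa$ for $0\le i\le m$. Put $\sigma_0\doteq1$ and $\sigma_j\doteq\min\{1,(\pi j\beta(1-\beta))^{-1/2}\}$. Then*
$$\|Ty_m-y_m\|\le\kappa\sigma_m+2\beta E\sum_{j=0}^{m-1}\sigma_j+2E .$$

As in the tabular proof, summing (3) shows that
$$\bar R_t=\bar R_0+\eta u^\top(w_t-w_0). \tag{8}$$
Thus $b_t\doteq TQ_t-Q_t-\bar R_t$ is a Lipschitz function of $w_t$. Let $G_t\doteq1+\max_{j\le t}|w_j|$. Then $\|b_t\|\le CG_t$.

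Below, $C$ denotes finite constants that may change from line to line. They may depend on $K$, but never on time or on the window length $\beta$.

**Step 1: The noise is small relative to $G_t$.** We scale by the running maximum, following an idea of Tsitsiklis (1994). Write $\delta_t=b_t(S_t,A_t)+\xi_t$. Given the past, including $S_t,A_t,g_t$, the variable $\xi_t/G_t$ has mean zero and uniformly bounded variance. Since $\sum|g_t|^2<\infty$, the martingale transform $\sum_tg_t\xi_t/G_t$ converges almost surely. Since $G_t$ is nondecreasing, summation by parts gives
$$\sup_{m\ge n}\frac1{G_m}\Big|\sum_{t=n}^{m-1}g_t\xi_t\Big|\to0\quad\text{as }n\to\infty. \tag{9}$$
Fix a sample path on which (4) and (9) hold. The rest of the proof is deterministic.

**Step 2: Each window is an inexact step of value iteration.** For small $\beta>0$, let $t_k\doteq\min\{t:\tau_t\ge k\beta\}$. A superscript $k$ denotes the value at time $t_k$, and $h_k\doteq1+\mathrm{sp}(Q^k)$. We claim that, for all large $k$,
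$$|w_t-w^k|\le C\beta G^k\qquad(t_k\le t\le t_{k+1}), \tag{10}$$
$$Q^{k+1}=Q^k+\beta(TQ^k-Q^k-\bar R^k+e_k),\qquad\|e_k\|\le\bar\varepsilon h_k+C\beta G^k. \tag{11}$$

Sums in this step run over $t_k\le t<t_{k+1}$. Applying (4) at $d$ pairs whose feature vectors form a basis gives $\sum|g_t|\le C\beta$. With (9), this yields $|w_t-w^k|\le C\beta G^{k+1}$. Hence $G^{k+1}\le G^k+C\beta G^{k+1}$, so $G^{k+1}\le2G^k$ for small $\beta$. This proves (10).

By (9), (10), and the Lipschitz property of $b_t$,
$$\Big|w^{k+1}-w^k-\sum g_t\,b^k(S_t,A_t)\Big|\le C\beta^2G^k$$
for large $k$. By the definition of $\varepsilon$, we can write $b^k=q_v+f$ with $\|f\|\le\varepsilon h_k$ and $|v|\le CG^k$. The first part of (4) gives
$$\sum g_tq_v(S_t,A_t)=\Big(\sum g_tx_t^\top\Big)v=\beta v+o(1)G^k.$$
By the second part, $f$ contributes at most $(K\beta+o(1))\varepsilon h_k$ to $\|Q^{k+1}-Q^k\|$. Finally, replacing $\beta q_v$ by $\beta b^k$ costs at most $\beta\varepsilon h_k$. This proves (11).

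By (11), the function $TQ^k-Q^k+e_k$ lies in $\mathcal L$. Apply $\ell$ to (11), and use (8) and $\ell(1)=1$. With $\lambda\doteq\eta|u|^2$, we get
$$\bar R^{k+1}=(1-\lambda\beta)\bar R^k+\lambda\beta\,\ell(TQ^k-Q^k+e_k). \tag{12}$$
We take $\beta<1/\lambda$, so that this is a convex combination.

**Step 3: The residual is small relative to the iterates.** Fix $\rho>0$ with $\sqrt{\bar\varepsilon}\le\rho\le1/(10D)$. Constants may now depend on $\rho$. Put
$$L\doteq\frac1{4\rho^2},\qquad m\doteq\lceil L/\beta\rceil,\qquad H_k\doteq\max_{k-m\le j\le k}h_j .$$
Apply Lemma B.1 to $Q^{k-m},\dots,Q^k$ in the space of bounded measurable functions modulo constants, with norm $\mathrm{sp}$. The term $\bar R^k$ in (11) vanishes in this space. We may take
$$\kappa=2H_k,\qquad E=2\rho^2H_k+C\beta G^k.$$
As $\beta\to0$, we have $\sigma_m\le(\pi L)^{-1/2}+o(1)$ and $\beta\sum_{j<m}\sigma_j\le2\sqrt{L/\pi}+o(1)$. Up to $o(1)$, the coefficient of $H_k$ in the resulting bound is therefore at most
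$$\frac2{\sqrt{\pi L}}+8\rho^2\sqrt{L/\pi}+4\rho^2=\Big(\frac8{\sqrt\pi}+4\rho\Big)\rho<5\rho .$$
So, for all small $\beta$ and then all large $k$,
$$\mathrm{sp}(TQ^k-Q^k)\le5\rho H_k+C\beta G^k. \tag{13}$$
By (2) and $\mathrm{sp}(\mu)\le1$, we have $h_k\le1+D+D\,\mathrm{sp}(TQ^k-Q^k)$. Since $5\rho D\le\frac12$, it follows that
$$h_k\le2D+\tfrac12H_k+C\beta G^k. \tag{14}$$

**Step 4: The iterates are bounded.** Let $c_\beta$ denote finite constants that may depend on $\beta$ and on the path. They absorb the finitely many early windows.

Taking running maxima in (14) and rearranging gives $\max_{j\le k}h_j\le c_\beta+C\beta G^k$. The $\ell$-term in (12) is at most $\Lambda(2h_k+C\beta G^k)$ in absolute value, so also $|\bar R^k|\le c_\beta+C\beta G^k$.

The map $w\mapsto\mathrm{sp}(q_w)+|u^\top w|$ is a norm on $\mathbb R^d$. By (8), therefore, $|w^k|\le c_\beta+C\beta G^k$. Using (10) inside the windows, we obtain
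$$G^k\le c_\beta+C\beta G^k.$$
Choosing $\beta$ with $C\beta<1$ shows that $\sup_tG_t<\infty$.

**Step 5: The limits.** The number $\sup_tG_t$ does not depend on $\beta$, so every term $C\beta G^k$ is now $O(\beta)$. From (14), $\limsup_kh_k\le4D+O(\beta)$. From (13),
$$\limsup_k\mathrm{sp}(TQ^k-Q^k)\le20D\rho+O(\beta).$$
By (6), $\|TQ^k-Q^k-r^*(s)\|\le\mathrm{sp}(TQ^k-Q^k)$ for each fixed $s$. Hence (11) and (12) give
$$\limsup_k\sup_s|\bar R^k-r^*(s)|\le\Lambda(20D\rho+4D\rho^2)+O(\beta)\le21\Lambda D\rho+O(\beta).$$
By (10), both bounds extend from the times $t_k$ to all times. Let $\beta\downarrow0$, and then let $\rho\downarrow\sqrt{\bar\varepsilon}$. Together with (6), this proves the two displayed claims of the theorem.

If $\varepsilon=0$, then $r^*$ is constant, and every limit point of the bounded sequence $Q_t$ satisfies $Tq-q=r^*$. By (8), all limit points have the same value of $\ell$. If the solutions of (1) differ only by constants, there is thus just one limit point. ∎

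### B.3 Proof of Proposition 1

(a) The argument is essentially Borkar's (1998). The cited assumptions supply the following conditions, where $i$ ranges over the $d$ pairs.

1. $\alpha_n>0$, $\sum\alpha_n=\infty$, and $\sum\alpha_n^2<\infty$.
2. For $y\in(0,1)$, $\sup_n\alpha_{\lfloor yn\rfloor}/\alpha_n<\infty$ and $\sum_{j\le yn}\alpha_j/\sum_{j\le n}\alpha_j\to1$.
3. Almost surely, $\liminf_n\nu(n,i)/n>0$.
4. For $y>0$, let $N(n,y)\doteq\min\{m>n:\sum_{j=n+1}^m\alpha_j\ge y\}$. For any two pairs, the ratio of their sums $\sum_{j=\nu(n,i)}^{\nu(N(n,y),i)}\alpha_j$ has a limit almost surely.

Condition 1 gives $\sum|g_t|^2<\infty$. Let $c_i(n)$ be the total step size given to pair $i$ through time $n$. By conditions 2 and 3 and monotonicity, $c_i(n)\sim\sum_{j\le n}\alpha_j$, and the step size used at a late time $t$ lies in $[\alpha_{t+1},C\alpha_t]$.

Fix a rational $y>0$. Along the sequence $n_{j+1}=N(n_j,y)$ we have $c_i(n_j)\sim jy$ for every $i$. The sum in condition 4 equals $c_i(N(n,y))-c_i(n)+o(1)$. By the Stolz–Cesàro theorem, the limit in that condition must therefore be $1$. These increments are bounded, so their differences across pairs tend to zero.

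Take $\tau_t\doteq\frac1d\sum_ic_i(t)$. A window $W$ receives total step size $d\beta+o(1)$, so $\sum_{t\in W}\alpha_t\le d\beta+o(1)$. It thus splits into boundedly many intervals $(n,N(n,y)]$ and a remainder with total step size at most $Cy$. The totals of any two pairs over $W$ differ by at most $Cy+o(1)$. Since $y$ is arbitrary, each total tends to $\beta$. This is (4) with $K=1$.

(b) Here $g_t=(M^{-1}+o(1))x_t/t$, which is square summable. Take $\tau_t=\log(t+1)$. Then $\sum_W1/t\to\beta$, and summation by parts gives $\sum_Wx_tx_t^\top/t\to\beta M$. This proves the first part of (4). For the second, the Cauchy–Schwarz inequality gives, uniformly over $|x|\le1$,
$$\sum_W\frac{|x^\top M^{-1}x_t|}t\le\Big(\sum_W\frac1t\Big)^{1/2}\Big(\sum_W\frac{(x^\top M^{-1}x_t)^2}t\Big)^{1/2}\to\beta\,(x^\top M^{-1}x)^{1/2}.\qquad∎$$

### B.4 Proof of Theorem 2

**Step 1: Balance.** Infinitely many steps are accepted. Indeed, if $B_n=0$, the next step is accepted. Otherwise some row of $B_n$ has length at least $\|B_n\|_F/\sqrt d$, and coverage in the direction of that row forces an acceptance.

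In Steps 1–3 we index all quantities by accepted steps, which occur at stopping times. Since $|x_n|\le1$,
$$\|B_n-g_nx_n^\top\|_F^2=\|B_n\|_F^2-(2-|x_n|^2)|g_n|^2\le\|B_n\|_F^2-|g_n|^2 .$$
Use $\sqrt{a^2-b^2}\le a-b^2/(2a)$ and the acceptance test to obtain
$$\|B_{n+1}\|_F\le\|B_n\|_F-\frac{\theta|g_n|}{2\sqrt d}+\sqrt d\,\alpha_{n+1}\le\Big(1-\frac{\theta^2}{2d}\Big)\|B_n\|_F+\sqrt d\,\alpha_{n+1}. \tag{15}$$
These inequalities are trivial when $B_n=0$. As $\alpha_{n+1}/\alpha_n\to1$, they give $|g_n|\le\|B_n\|_F\le C\alpha_n$ with a deterministic $C$. In particular, $\sum|g_n|^2<\infty$.

Summing (5) and the first inequality in (15) gives
$$\sum_{j=n}^{m-1}g_jx_j^\top=B_n-B_m+\sum_{j=n+1}^m\alpha_jI,\qquad\sum_{j=n}^{m-1}|g_j|\le\frac{2d}\theta\sum_{j=n+1}^m\alpha_j+C\alpha_n .$$
Let the clock read $\sum_{j\le n}\alpha_j$ while the counter equals $n$. Then (4) holds with $K=2d/\theta$.

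Now assume conditions 1 and 2 of the theorem. By Theorem 1, the weights are bounded, the reward rates converge as claimed, and every limit point of $Q_t$ solves (1). It remains to show that there is only one limit point. The summability argument below follows Bravo and Cominetti (2024). We add a correction involving $B_n$ to absorb the irregular visits.

**Step 2: Averaging the noise.** Define $U_1\doteq0$ and $U_{n+1}\doteq(1-\alpha_{n+1})U_n+g_n\xi_n$. We claim that, almost surely,
$$\sum_n\big(\alpha_n|U_n|+\alpha_n^2|\xi_n|\big)<\infty\quad\text{and}\quad U_n\to0. \tag{16}$$
Fix an integer $J$ and replace $\xi_n$ by $\xi_n\mathbf 1\{|w_n|\le J\}$ in the definition of $U_n$ and in (16). This changes nothing on the event $\sup_n|w_n|\le J$, and the union of these events has probability one.

The truncated noise has bounded conditional variance, so
$$\mathbb E|U_{n+1}|^2\le(1-\alpha_{n+1})^2\,\mathbb E|U_n|^2+C\alpha_{n+1}^2 .$$
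Because $(n+1)^\gamma-n^\gamma\le1$, we have $(1-\alpha_{n+1})\alpha_n\le\alpha_{n+1}$. Induction then gives $\mathbb E|U_n|^2\le C\alpha_n$. Since $\gamma>2/3$, the series in (16) has finite expectation.

The martingale $\sum g_n\xi_n$ is bounded in $L^2$ and so converges. Hence $U_n$ converges. Its limit is zero because $\sum\alpha_n|U_n|<\infty$ and $\sum\alpha_n=\infty$.

**Step 3: A single limit.** By completeness and (8), $b_n=q_{F(w_n)}$ for a Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ such that $q_{F(w)}$ and $Tq_w-q_w$ differ by a constant for every $w$. The update reads
$$w_{n+1}=w_n+g_nx_n^\top F(w_n)+g_n\xi_n.$$
Put $\tilde w_n\doteq w_n+B_nF(w_n)-U_n$, so that $\tilde w_n-w_n\to0$. Substituting $g_nx_n^\top=B_n-B_{n+1}+\alpha_{n+1}I$ gives
$$\tilde w_{n+1}-\tilde w_n=\alpha_{n+1}\big(F(w_n)+U_n\big)+B_{n+1}\big(F(w_{n+1})-F(w_n)\big).$$
Because the weights are bounded, it follows that
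$$\tilde w_{n+1}=\tilde w_n+\alpha_{n+1}F(\tilde w_n)+p_n,\qquad|p_n|\le C\big(\alpha_n|U_n|+\alpha_n^2(1+|\xi_n|)\big),$$
with a path-dependent $C$. By (16), $\sum|p_n|<\infty$.

Let $q$ be a limit point of $Q_t$. Up to constants, $q$ is fixed by the map $q'\mapsto(1-\alpha_{n+1})q'+\alpha_{n+1}Tq'$, which is nonexpansive in $\mathrm{sp}$. Therefore
$$\mathrm{sp}(q_{\tilde w_{n+1}}-q)\le\mathrm{sp}(q_{\tilde w_n}-q)+2|p_n| .$$
So $\mathrm{sp}(q_{\tilde w_n}-q)$ converges. It tends to zero along a subsequence, and hence $\mathrm{sp}(Q_t-q)\to0$. By (8) and $\bar R_t\to r^*$, the sequence $\ell(Q_t)$ converges too, necessarily to $\ell(q)$. Thus $\|Q_t-q\|\to0$.

**Step 4: The rewards received.** Return to the original time index, and let $v(s)\doteq\max_aq(s,a)$. Fix a nonrandom solution $q^\circ$ of (1), with $v^\circ$ defined likewise. Because $q$ is random, we work with the adapted functions $V_t(s)\doteq\max_aQ_t(s,a)$. Along a single trajectory, the definitions of $b_t$ and $\xi_t$ give
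$$R_{t+1}=\bar R_t+b_t(S_t,A_t)+\xi_t+\big[Q_t(S_t,A_t)-V_t(S_t)\big]+\big[V_t(S_t)-V_t(S_{t+1})\big].$$
Average this identity over $t<n$, and consider the terms in turn.

- We have $\bar R_t\to r^*$ and $\|b_t\|\to0$.
- The averages of $\xi_t$ vanish by the martingale strong law, after the truncation used in Step 2.
- The first bracket is bounded and is zero at greedy steps, so its averages vanish by condition 3.
- The second bracket equals $v(S_t)-v(S_{t+1})+o(1)$, so its averages vanish by telescoping.

The average reward therefore tends to $r^*$. ∎

### B.5 Proof of Theorem 3

**The construction.** For an integer $N\ge126$, let
$$\omega\doteq2\pi/N\le1/20,\qquad\varepsilon\doteq\omega^2/2,\qquad c\doteq\omega(1-\omega)/8\ge\sqrt\varepsilon/6 .$$
The states are the integers modulo $N$. Each state $s$ has the following $N+2$ *base* actions.

| Base action | Next state | Base reward |
|---|---|---|
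| move | $s+1$ | $3/4$ |
| stay | $s$ | $3/4-c$ |
| jump$_j$, for each state $j$ | $j$ | $1/4$ |

Each base action comes in two copies, whose rewards are the base reward plus $\varepsilon$ and minus $\varepsilon$. Thus $r^*=3/4+\varepsilon$. The features are one-hot in the state and the base action, so they do not distinguish the copies.

Let $\hat T$ be the Bellman operator with the base rewards. For $q\in\mathcal L$, the function $Tq$ equals $\hat Tq\pm\varepsilon$ on the two copies, so the inherent Bellman error is $\varepsilon$. The diameter is one, so we may take $D=2$. Also, $\Lambda=1$.

The graph of base actions is strongly connected, and all its in-degrees and out-degrees equal $N+2$. It therefore has an Euler circuit, which the behavior repeats forever. The step size throughout circuit $k$ is $1/k$. These gains are balanced with $K=1$ for the clock that reads $\tau_k\doteq\sum_{j<k}1/j$ during circuit $k$. Since $\bar\varepsilon=\omega^2\le1/400$, Theorem 1 applies. In particular, the iterates are bounded however the copies are chosen.

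**The wave.** Let $f_\tau(s)\doteq\frac18\cos(\omega(s+\tau))$, and let primes denote derivatives in $\tau$. Define
$$y_\tau(s,\text{move})\doteq f_\tau(s),\qquad y_\tau(s,\text{stay})\doteq f_\tau(s)-f'_\tau(s)-c,\qquad y_\tau(s,\text{jump}_j)\doteq f_\tau(j)-f'_\tau(j)-\tfrac12 .$$
We have $|f'_\tau|\le\omega/8$ and $|f''_\tau|\le\varepsilon/4$. Jumps are always worse than move by at least $1/5$, and
$$\chi(s)\doteq\max_ay_\tau(s,a)-f_\tau(s)\in[0,\varepsilon/4].$$
At move, stay, and jump$_j$, the function $\hat Ty_\tau-y_\tau-\frac34-y'_\tau$ equals, respectively,
$$\chi(s+1)+f_{\tau+1}(s)-f_\tau(s)-f'_\tau(s),\qquad\chi(s)+f''_\tau(s),\qquad\chi(j)+f''_\tau(j).$$
Using Taylor's theorem for the first of these, we get
$$\big\|\hat Ty_\tau-y_\tau-\tfrac34-y'_\tau\big\|\le\varepsilon/2. \tag{17}$$

**Tracking the wave.** Let $Q^k$ be the estimate at the start of circuit $k$. Let $\Delta_k$ be $Q^k-y_{\tau_k}$, shifted by the constant that minimizes its sup norm. During circuit $k$, the behavior takes the minus copy where $\Delta_k>0$ and the plus copy elsewhere. Denote these signs by $\sigma_k$.

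The iterates are bounded, so they move by $O(1/k)$ within the circuit. Up to an additive constant, therefore,
$$\Delta_{k+1}=\Big(1-\frac1k\Big)\Delta_k+\frac{\varepsilon\sigma_k}k+\frac1k\big(\hat T(y_{\tau_k}+\Delta_k)-\hat Ty_{\tau_k}\big)+\frac{e_k}k+O(k^{-2}),$$
where $\|e_k\|\le\varepsilon/2$ by (17).

The first two terms have opposite signs in each coordinate. Their sum thus has norm at most $\max\{(1-1/k)\|\Delta_k\|-\varepsilon/k,\ \varepsilon/k\}$. The third term has norm at most $\|\Delta_k\|/k$. So, for large $k$,
$$\|\Delta_{k+1}\|\le\max\Big\{\|\Delta_k\|-\frac\varepsilon{4k},\ \frac Ck\Big\}.$$
Because $\sum1/k=\infty$, this implies $\Delta_k\to0$.

Finally, $\tau_k\to\infty$ with vanishing increments, so $\sin(\omega\tau_k)\to1$ along a subsequence. Along it,
$$y_{\tau_k}(0,\text{stay})-y_{\tau_k}(0,\text{move})=\frac\omega8\sin(\omega\tau_k)-c\to\frac{\omega^2}8>0 .$$
Hence, infinitely often, every policy greedy for $Q^k$ stays at state $0$ forever. Its reward rate from that state is at most $3/4-c+\varepsilon=r^*-c$. ∎
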